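# Scenario approach for nonconvex minmax optimization at the convex rate: the complete list of obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex minmax problem, about $\tau^{-1}\ln(1/\beta)$ i.i.d. scenarios certify the optimal value with confidence $1-\beta$, whatever the sampling distribution. Here $\tau$ is the tail probability that Assif, Chatterjee and Banavar proposed as a condition number for the scenario approach. We determine exactly which nonconvex problems obey the same law. On a compact decision set there are just two obstructions: large coupon collector configurations and large birthday configurations of scenarios. On a noncompact set there is one more. If any of them is present, no procedure based on the samples achieves the rate $o(\tau^{-1}\ln\tau^{-1})$. If all are absent, the plain scenario approach achieves the convex rate with explicit constants, and its failure probability is $(1-\tau+o(1))^m$ under every distribution. The proof rests on a new polynomial bound for colorful Helly numbers of arbitrary set systems. The guarantee covers problems with topologically simple sublevel sets, and also problems for which no decision rule has any a priori guarantee.

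## 1. The question, earlier results, and an overview of the answer

### 1.1. Minmax problems and their scenario values

Let $X\subset\mathbb R^n$ be nonempty and $\sigma$-compact, let $\Theta$ be a separable metric space, and let $f:X\times\Theta\to\mathbb R$ be lower semicontinuous. For $\theta_1,\theta_2,\dots$ drawn independently from a Borel probability measure $P$, consider
$$y^*=\inf_{x\in X}\sup_{\theta\in\Theta}f(x,\theta),\qquad y_m=\inf_{x\in X}\max_{i\le m}f(x,\theta_i).$$
Always $y_m\le y^*$. We ask how many scenarios are needed to raise $y_m$ to a prescribed level $t\in\mathbb R$, which is fixed from now on.

A finite set $F\subset\Theta$ is *feasible* if some $x\in X$ has $f(x,\theta)\le t$ for all $\theta\in F$, and *infeasible* otherwise. Put
$$S_m=\{\theta_1,\dots,\theta_m\},\qquad T=\inf\{m: S_m\text{ is infeasible}\},\qquad \tau_P=\inf_{x\in X}P\big(f(x,\cdot)>t\big).$$
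The feasible $m$-tuples form an $F_\sigma$ set, so $T$ is measurable. If $T\le m$, then $y_m\ge t$.

For $t=y^*-\epsilon$, the number $\tau_P$ is the infimal tail probability of [2], which we also write $\hat\tau(\epsilon)$. Considering one decision at a time, as in [2], gives
$$\Pr(T>m)\ge(1-\tau_P)^m,\qquad \mathbb E T\ge 1/\tau_P. \tag{1}$$

### 1.2. Three forms of the convex rate

The first property says that $1/\tau_P$ really is a condition number, in the sense that (1) is tight up to a constant for every distribution.

**(R1) Mean behaviour.** The number $\kappa:=\sup\{\tau_P\,\mathbb E_PT:\tau_P>0\}$ is finite. (An empty supremum is $0$.)

The second is the a priori guarantee familiar from convex programs.

**(R2) Finite sample behaviour.** There is a constant $c$ such that, for all $P$ with $\tau_P>0$ and all $\beta\in(0,1)$,
$$m\ge\frac2{\tau_P}\Big(\ln\frac1\beta+c\Big)\quad\Longrightarrow\quad\Pr(T>m)\le\beta .$$

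The third looks much weaker, since it allows any use of the samples and a slower rate. A *test of resolution $\tau$* is a possibly randomized rule that sees $m$ scenarios and may depend on $f,t,\tau$, but not on $P$. It must reject the level $t$

- with probability at least $2/3$ whenever $\tau_P\ge\tau$, and
- with probability at most $1/3$ whenever some $x$ has $f(x,\cdot)\le t$ $P$-almost surely.

Let $M(\tau)\le\infty$ be the least $m$ for which such a test exists. It is nonincreasing in $\tau$. The scenario approach gives the rule that rejects when $T\le m$.

**(R3) Behaviour of the best test.** $M(\tau)=o(\tau^{-1}\ln\tau^{-1})$ as $\tau\downarrow0$.

### 1.3. A combinatorial look at infeasibility

A *transversal* of sets $F_1,\dots,F_k$ is a set $\{w_1,\dots,w_k\}$ with $w_i\in F_i$. Neither the sets nor the points need be distinct. Each number below may be infinite.

**Definition.**

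- A *coupon configuration* is an inclusion-minimal infeasible set. The *Helly number* $h$ is the supremum of their sizes, with $h=1$ if there is none.
- A *birthday configuration* of size $k$ consists of a finite set $B$ and pairs $\{u_i,v_i\}$, $i\le k$, with two properties. Each $B\cup\{u_i,v_i\}$ is infeasible, and the union of $B$ with any transversal of the pairs is feasible. The *birthday number* $b$ is the supremum of their sizes, with $b=0$ if there is none.
- The *colorful Helly number* $d$ is the least $k\ge1$ such that any $k$ infeasible sets have an infeasible transversal.
- There is *escape* if some $P$ with $\tau_P>0$ is carried by a Borel set all of whose finite subsets are feasible.

If $X$ is compact, the finite intersection property rules out escape. For convex problems $d\le n+1$, by the colorful Helly theorem of Lovász and Bárány [3].

### 1.4. Prior work and contributions

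For compact convex problems, (R2) with $c=n+1$ follows from the feasibility theory of Calafiore, Campi and Garatti [7, 8]. Its consequences for optimal values are developed in [17]. The same support constraint argument extends to convex constraints over sets of finite Helly number [11].

For general nonconvex problems the guarantees of [9] are a posteriori, and finite VC dimension gives the slower rate $\tau^{-1}\ln\tau^{-1}$ [1]. Assif, Chatterjee and Banavar [2] proved that $\hat\tau(\epsilon)=0$ destroys consistency. They also proved that
$$\Pr(y_m\le y^*-\epsilon)\le\mathcal N(\epsilon/4)\,e^{-m\hat\tau(\epsilon/4)}$$
when the family $\{f(x,\cdot)\}_x$ has finite uniform covering numbers $\mathcal N$. On this basis they likened $\hat\tau$ to a condition number. Their bound does not match (1), because $\hat\tau(\epsilon/4)$ can be far smaller than $\hat\tau(\epsilon)$.

The closest sufficient condition that we know comes from property testing. Chen, Ferreira Pinto, Harms, Patel and Servedio [10, Theorem 3.3] obtain the rate $1/\tau$ from a bounded Helly number together with a stable compression scheme. Like the VC and support constraint arguments, this first produces a decision with small violation probability. Berger and Jungers [4] showed that VC and compression conditions are not necessary for a decision rule to be reliable.

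The ***first main contribution*** of this article is a necessary and sufficient condition.

**Theorem 1.** *The following are equivalent:*

1. *(R1) holds;*
2. *(R2) holds;*
3. *(R3) holds;*
4. *there is no escape, $h<\infty$ and $b<\infty$;*
5. *there is no escape and $d<\infty$.*

*When they hold,*
$$\max\{\ln h,\ \sqrt b/4\}\ \le\ \kappa\ \le\ hd\ \le\ 49h^5b+h,$$
*one may take $c=(h+1)(d-1)\ln(22d)$ in (R2), and*
$$\lim_{m\to\infty}\Pr(T>m)^{1/m}=1-\tau_P\quad\text{for every }P.$$

In particular there is a gap in the possible rates. If any procedure improves on $\tau^{-1}\ln\tau^{-1}$ by a factor tending to infinity, then the unmodified scenario approach already works at the rate $\tau^{-1}$.

The ***second main contribution*** is the structural result behind the equivalence of items 4 and 5. Its proof applies to any family of sets.

**Theorem 2.** *Always $\max\{h,b+1\}\le d$. If $h$ and $b$ are finite, then $d\le49h^4b+1$.*

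Birthday configurations are the matching minors of clutters studied by Yolov [19]. He bounds the number of maximal feasible subsets of a finite set by a polynomial whose degree is exponential in $h$. A counting argument turns this into a bound on $d$, again exponential in $h$. Holmsen [14] proved that a colorful Helly property implies a fractional Helly property. His estimates correspond to sample sizes of order $\tau^{-h}$.

The ***third main contribution*** (Theorem 8) shows that Theorem 1 cannot be reached through guarantees on decisions. There is a problem with $h=d=2$ on which every decision rule fails at every sample size.

## 2. Three obstructions to the convex rate

Each obstruction occurs already with one decision variable.

**Example 1 (coupons).** Let $X=[0,1]$, $\Theta=[0,1]^2$, $f(x,(a,r))=r^2-(x-a)^2$ and $t=0$. The scenario $(a,r)$ excludes the open interval $(a-r,a+r)$. The scenarios $(i/k,1/k)$, $0\le i\le k$, form a minimal infeasible set. Hence $h=\infty$.

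**Example 2 (birthdays).** Let $X=[0,1]$, $\Theta=\{1,2,\dots\}\times\{\pm1\}$, $f(x,(k,s))=s\cos(2\pi4^kx)$ and $t=-1/2$. The scenario $(k,s)$ allows closed intervals of length $4^{-k}/3$, repeated with period $4^{-k}$. Each such interval contains an allowed interval of every scenario with larger $k$. So a set is infeasible exactly when it contains both $(k,1)$ and $(k,-1)$ for some $k$. Hence $h=2$ and $b=\infty$.

**Example 3 (escape).** Let $\Theta=[0,1]$ and $t=1/2$. Let $X=\mathbb N$ enumerate the finite unions $U_x$ of closed rational intervals of total length at most $1/2$. Put $f(x,\theta)=0$ if $\theta\in U_x$, and $f(x,\theta)=1$ otherwise. Every finite set is feasible, although Lebesgue measure has $\tau_P\ge1/2$.

These features defeat every test. The arguments are of a standard kind; compare [5] for coupons and [12] for birthdays.

**Theorem 3.**

1. *If there is a coupon configuration of size $k\ge3$, then $M(1/k)\ge(k-1)\ln(4k/9)$.*
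2. *If $h<\infty$ and $d=\infty$, then $M(1/h)=\infty$. This applies in particular if $h<\infty$ and $b=\infty$.*
3. *If there is escape, then $M(\tau)=\infty$ for some $\tau>0$.*
4. *Always $\kappa\ge\max\{\ln h,\sqrt b/4\}$.*

*Proof.* **Item 1.** Let $F$ be the configuration, let $P$ be uniform on $F$, and let $Q_v$ be uniform on $F\setminus\{v\}$. Then $\tau_P\ge1/k$, while each $Q_v$ is carried by a feasible set. A test with $m$ samples therefore forces $P^m$ and $\frac1k\sum_vQ_v^m$ to be at total variation distance at least $1/3$.

Put $L_v=dQ_v^m/dP^m$ and $L=\frac1k\sum_vL_v$. Under $P^m$,
$$\mathbb EL_v^2=\Big(\frac k{k-1}\Big)^m,\qquad \mathbb EL_vL_w=\Big(\frac{k(k-2)}{(k-1)^2}\Big)^m\le1\quad(v\ne w).$$
Hence $\operatorname{Var}L\le e^{m/(k-1)}/k$. The distance equals $\frac12\mathbb E|L-1|\le\frac12\sqrt{\operatorname{Var}L}$, and the claim follows.

**Items 2 and 3.** Suppose that $P_1,\dots,P_k$ satisfy $\tau_{P_i}\ge\tau$, and that $\{\xi_1,\dots,\xi_k\}$ is almost surely feasible for independent $\xi_i\sim P_i$. Then $P=\frac1k\sum_iP_i$ has $\tau_P\ge\tau$, while $Q_\xi=\frac1k\sum_i\delta_{\xi_i}$ is almost surely carried by a feasible set.

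A sample of size $m$ from either measure can be generated by first drawing $m$ uniform indices from $\{1,\dots,k\}$. Given distinct indices, the two samples have the same law after averaging over $\xi$. Thus a test of resolution $\tau$ needs $\binom m2/k\ge1/3$.

It remains to find such measures for every $k$. For item 2, take $k$ infeasible sets whose transversals are all feasible, shrink each to at most $h$ points, and let $P_i$ be uniform on the $i$th. Then $\tau_{P_i}\ge1/h$. If $b=\infty$, the sets $B\cup\{u_i,v_i\}$ serve. For item 3, let every $P_i$ be the measure in the definition of escape.

**Item 4.** For the uniform measure on a coupon configuration of size $k$, we have $\tau_P\ge1/k$, and $T$ is the time needed to see all $k$ points. Hence $\tau_P\mathbb ET\ge\ln k$.

Given a birthday configuration of size $k$, put $\alpha=1/(|B|+1)$. Give mass $\alpha$ to each point of $B$, and mass $\alpha/(2k)$ to each $u_i$ and each $v_i$. Every decision violates a point of $B$ or a point of every pair, so $\tau_P\ge\alpha/2$. The sample is feasible until some pair has been visited twice. Therefore
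$$\Pr(T\le m)\le\binom m2\frac{\alpha^2}k\le\frac12\qquad\text{for }0\le m\le\sqrt k/\alpha .$$
This gives $\mathbb ET\ge\sqrt k/(2\alpha)$ and $\tau_P\mathbb ET\ge\sqrt k/4$. ∎

**Remark.** The article [2] assumes that $P$ has full support. Imposing this changes neither (R1) nor (R2). Indeed, mixing in a small multiple of a fully supported measure changes $\tau_P$, and each fixed $\Pr(T>m)$, arbitrarily little.

## 3. Finite sample guarantees in the absence of obstructions

### 3.1. The general guarantee

> **Outline of the method**
>
> **(I)** Theorem 2 converts the absence of large coupon and birthday configurations into a colorful Helly property.
>
> **(II)** We adjoin infeasible sets one at a time, and require the sample to remain feasible together with every transversal. Suitably chosen sets shorten the life of the sample only slightly. After $d$ steps no sample survives, so its life was short to begin with.

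#### 3.1.1. Background

All families $\mathcal L$ of finite subsets of $\Theta$ below are *hereditary* (closed under taking subsets) and *Borel* (for each $j$, the corresponding set of $j$-tuples is Borel). Write $q_j(\mathcal L)=\Pr(S_j\in\mathcal L)$. For a point $v$ and a nonempty finite set $F$, put
$$\mathcal L/v=\{S:S\cup\{v\}\in\mathcal L\},\qquad\mathcal L/F=\bigcap_{v\in F}\mathcal L/v .$$
These are hereditary Borel subfamilies of $\mathcal L$. Holmsen [14] iterates the same operation, with a different way of choosing $F$.

A set belongs to $\mathcal L/F_1/\cdots/F_k$ exactly when its union with every transversal of $F_1,\dots,F_k$ lies in $\mathcal L$. Consequently,
$$\mathcal L/F_1/\cdots/F_k=\varnothing\quad\text{if some transversal of }F_1,\dots,F_k\text{ is not in }\mathcal L. \tag{2}$$

In the next two lemmas we assume that there is no escape, that $d<\infty$, and that $\tau:=\tau_P>0$. Their proofs are in Appendix A.

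**Lemma 4.** *Let $\delta>0$, and let $A$ be a Borel set with $P(A)\ge1-\tau+\delta$. Let $T_A$ be the first $m$ for which $S_m\cap A$ is infeasible. Then $\mathbb ET_A\le hd/\delta$.*

**Lemma 5.** *Let $\eta\in(0,1]$ and $\delta=\eta\tau/2$. There is a random finite set $R$ such that every Borel set $A$ with $P(A)\ge1-\tau+\delta$ satisfies*
$$\Pr(R\subset A\text{ and }R\text{ is infeasible})\ge g:=\tfrac12\Big(\frac\eta{4ed}\Big)^h .$$

The law of $R$ in Lemma 5 does not depend on $A$. This is what allows us to apply it to random sets $A$.

#### 3.1.2. Main estimate

**Theorem 6.** *Suppose that there is no escape and that $d<\infty$. Then, for every $P$ with $\tau_P>0$, every $m\ge0$ and every $\eta\in(0,1]$,*
$$\mathbb ET\le\frac{hd}{\tau_P},\qquad \Pr(T>m)\le\Big(\frac{11d}\eta\Big)^{(h+1)(d-1)}\big(1-(1-\eta)\tau_P\big)^m .$$

*Proof.* Write $\tau=\tau_P$. The first bound is Lemma 4 with $A=\Theta$ and $\delta=\tau$.

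For the second, take $\delta$, $g$ and $R$ from Lemma 5, with $R$ independent of the scenarios. Let $\mathcal K$ be the family of feasible sets, and put
$$Q^{(i)}_j=\sup q_j(\mathcal K/F_1/\cdots/F_i),$$
where the supremum is over infeasible $F_1,\dots,F_i$. Then $Q^{(0)}_m=\Pr(T>m)$, and $Q^{(d)}_j=0$ by (2).

Fix $\mathcal L=\mathcal K/F_1/\cdots/F_i$ with $i<d$, and let $A_j=\{v:S_j\cup\{v\}\in\mathcal L\}$. This set is empty unless $S_j\in\mathcal L$. Let $E_j$ be the event that $P(A_j)\ge1-\tau+\delta$. Then
$$q_{j+1}(\mathcal L)=\mathbb E\,P(A_j)\le(1-\tau+\delta)\,q_j(\mathcal L)+\tau\Pr(E_j).$$
For nonempty $R$, the inclusion $R\subset A_j$ means that $S_j\in\mathcal L/R$. Conditioning once on the scenarios and once on $R$, we get
$$g\Pr(E_j)\le\Pr(R\subset A_j\text{ and }R\text{ is infeasible})\le Q^{(i+1)}_j .$$
Combining the two displays and taking the supremum over $\mathcal L$,
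$$Q^{(i)}_{j+1}\le(1-\tau+\delta)\,Q^{(i)}_j+\delta\Lambda\,Q^{(i+1)}_j,\qquad\Lambda:=\frac\tau{g\delta}\ge1 .$$
Since $Q^{(i)}_0\le1$ and $Q^{(d)}_j=0$, induction on $j$ yields
$$Q^{(i)}_j\le\Lambda^{d-1-i}(1-\tau+2\delta)^j\qquad(0\le i\le d).$$
Take $i=0$. Finally, $2\delta=\eta\tau$ and $\Lambda=\frac4\eta(4ed/\eta)^h\le(11d/\eta)^{h+1}$. ∎

*Proof of Theorem 1.* Items 4 and 5 are equivalent by Theorem 2, which is proved in Appendix B.

Item 5 implies (R1) by Theorem 6. Taking $\eta=1/2$ there gives (R2) with the stated $c$.

Each of (R1) and (R2) implies $M(\tau)=O(1/\tau)$, the former by Markov's inequality. So each implies (R3).

Assume (R3). By monotonicity, $M(\tau)$ is finite for every $\tau>0$. Items 1, 2 and 3 of Theorem 3 then show, in turn, that $h<\infty$, that $d<\infty$, and that there is no escape.

The bounds on $\kappa$ come from Theorems 2, 3 and 6. The limit follows from (1) and Theorem 6, by letting first $m\to\infty$ and then $\eta\downarrow0$. ∎

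**Remark.** Suppose that $X$ is compact and that $h$ and $b$ are bounded uniformly over the levels $t$. Then one constant $K$ satisfies
$$(1-\hat\tau(\epsilon))^m\le\Pr(y_m\le y^*-\epsilon)\le Ke^{-m\hat\tau(\epsilon)/2}$$
for all $P$, $m$ and $\epsilon$. The same $\epsilon$ appears on both sides. The constant $K$ involves neither the dimension of $\Theta$ nor any smoothness in $\theta$. For such problems, the high-dimensional deterioration observed in [2] enters only through $\hat\tau$.

**Remark.** We do not know the best power of $h$ in the bound on $\kappa$. No bound better than order $hb$ is possible. Take $b$ groups of $2h$ scenarios, with $h\ge\max\{2,\ln 2b\}$, and call a set infeasible if it has $h$ members in one group. This is realized with a finite $X$, and its Helly and birthday numbers are $h$ and $b$. The uniform measure has $\tau_P\ge1/2$, and $\Pr(T\le m)\le b(em/(hb))^h\le1/2$ for $m\le hb/e^2$.

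### 3.2. Scenario bounds for sublevel sets of bounded topological complexity

Write $C_\theta=\{x\in X:f(x,\theta)\le t\}$, and let $\tilde\beta_i$ denote reduced singular Betti numbers over $\mathbb Z_2$.

**Corollary 7.** *For all integers $n\ge1$ and $\ell\ge0$ there is a constant $c(n,\ell)$ with the following property. Let $X\subset\mathbb R^n$ be compact, and suppose that*
$$\tilde\beta_i\Big(\bigcap_{\theta\in F}C_\theta\Big)\le\ell\qquad\text{for all }0\le i<\lceil n/2\rceil\text{ and all nonempty finite }F\subset\Theta .$$
*Then (R2) holds with $c=c(n,\ell)$.*

*Proof.* By Patáková [18, Theorem 1], a finite family of sets in $\mathbb R^n$ with these Betti bounds generates a convexity space with Radon number at most some $r(n,\ell)$. By Holmsen and Lee [15, Lemma 2.3], the colorful Helly number of a finite convexity space is bounded in terms of its Radon number. The definition of $d$ involves only finitely many scenarios at a time, so $d$ is bounded in terms of $n$ and $\ell$. Now apply Theorem 1, using $h\le d$. ∎

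With two decision variables, it therefore suffices that the level-$t$ feasible regions of the scenario programs have a bounded number of path components.

### 3.3. Scenario bounds for a problem with no reliable decision rule

We use the flag-no-square pseudomanifolds of Januszkiewicz and Świątkowski [16]. In graph language, their construction gives for every $N\ge2$ a finite graph $G_N$ such that:

- $G_N$ has no induced $4$-cycle;
- every maximal clique has $N$ vertices;
- every clique with $N-1$ vertices lies in exactly two maximal cliques.

The idea of using these complexes to defeat learning rules is due to Brukhim, Carmon, Dinur, Moran and Yehudayoff [6].

**Theorem 8.** *There is a problem with $X=[0,1]$, countable discrete $\Theta$, $t=0$, and $f$ smooth in $x$, for which both of the following hold.*

1. *We have $h=d=2$. In particular, $1/\tau_P\le\mathbb ET\le4/\tau_P$ for every $P$ with $\tau_P>0$.*
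2. *For every $m$ and every possibly randomized rule $\hat x(\theta_1,\dots,\theta_m)$, there is a $P$ under which some decision has violation probability zero, while $\mathbb E\,P(f(\hat x,\cdot)>0)\ge1/3$.*

*Proof.* Let $\Theta$ be the vertex set of the disjoint union of the $G_N$, and list the maximal cliques as $K_1,K_2,\dots$. Choose smooth functions $\varphi_j:[0,1]\to[0,1]$ with disjoint supports and maximum $1$. Put
$$f(x,\theta)=1-\sum_{j:\,\theta\in K_j}\varphi_j(x).$$
The sum is finite. For each $x$, the set $\{\theta:f(x,\theta)\le0\}$ is empty or equals some $K_j$, and every $K_j$ occurs. So the feasible sets are the cliques, and $h=2$.

Two infeasible sets contain non-edges $\{u,u'\}$ and $\{v,v'\}$. If all four transversals of these were cliques, the four vertices would be distinct and would induce a $4$-cycle. Hence $d=2$, and item 1 follows from (1) and Theorem 6.

For item 2, choose $N$ with $(1-1/N)^m\ge2/3$. Let $K$ be a uniformly random maximal clique of $G_N$. Draw $\theta_1,\dots,\theta_m,\theta$ independently and uniformly from $K$. With probability at least $2/3$, the point $\theta$ differs from all the $\theta_i$.

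Condition on this event, on the $\theta_i$, and on $K\setminus\{\theta\}$. Then $\theta$ is uniform on the two vertices that complete $K\setminus\{\theta\}$ to a maximal clique, and it is independent of $\hat x$. These two vertices are not adjacent, so $\hat x$ violates at least one of them. Hence $\Pr(f(\hat x,\theta)>0)\ge1/3$. Some fixed $K$ attains this bound, and the uniform measure on that $K$ is the required $P$. ∎

**Remark.** Finite VC dimension, a bounded compression scheme, and a bounded number of support constraints each supply a rule of the kind that item 2 excludes. Certifying the optimal value is therefore strictly easier than finding a reliable decision.

## Appendix A. Proofs of Lemma 4 and Lemma 5

*Proof of Lemma 4.* We first note that
$$\text{every Borel }A'\text{ with }P(A')>1-\tau\text{ contains an infeasible set of at most }h\text{ points.} \tag{3}$$
Indeed, $Q=P(\cdot\mid A')$ has $\tau_Q\ge\tau-P(\Theta\setminus A')>0$. Since there is no escape, $A'$ contains an infeasible set, and hence a minimal one.

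Fix an integer $N$, and put $\Phi(\mathcal L)=\sum_{j=0}^{N-1}q_j(\mathcal L)$. For any hereditary Borel family $\mathcal L$, the loss $\Delta(v)=\Phi(\mathcal L)-\Phi(\mathcal L/v)$ is nonnegative. Since $\int q_j(\mathcal L/v)\,P(dv)=q_{j+1}(\mathcal L)$, its integral telescopes:
$$\int\Delta\,dP=q_0(\mathcal L)-q_N(\mathcal L)\le1 .$$
Thus $P(\Delta>1/\delta)<\delta$. By (3), the set $A\cap\{\Delta\le1/\delta\}$ contains an infeasible $F$ with $|F|\le h$. A union bound over $v\in F$ gives
$$\Phi(\mathcal L)-\Phi(\mathcal L/F)\le\sum_{v\in F}\Delta(v)\le h/\delta .$$

Apply this step $d$ times, starting from $\mathcal L_0=\{S:S\cap A\text{ is feasible}\}$. The resulting sets $F_1,\dots,F_d\subset A$ have an infeasible transversal, which is not in $\mathcal L_0$. By (2) the final family is empty, so its value of $\Phi$ is zero. Therefore
$$\sum_{j<N}\Pr(T_A>j)=\Phi(\mathcal L_0)\le hd/\delta .$$
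Let $N\to\infty$. ∎

*Proof of Lemma 5.* Let the scenarios arrive at the jump times of an independent Poisson process of rate one. Let $R_0$ consist of those that arrive by time $\lambda=2hd/\delta$. Keep each arrival independently with probability $p=\eta/(4d)$, and let $R$ be the set of those kept. The kept arrivals form a Poisson process of intensity $p\lambda P=(h/\tau)P$.

Fix $A$ as in the statement. By Lemma 4, the $T_A$-th jump time has mean $\mathbb ET_A\le\lambda/2$. So with probability at least $1/2$, the set $R_0\cap A$ contains an infeasible set of at most $h$ points. It follows that $R\cap A$ is infeasible with probability at least $p^h/2$.

Independently of $R\cap A$, the set $R\setminus A$ is empty with probability $\exp(-hP(\Theta\setminus A)/\tau)\ge e^{-h}$. The product of the two bounds is $g$. ∎

## Appendix B. Proof of Theorem 2

If $F$ is a coupon configuration, then all transversals of $|F|-1$ copies of $F$ are feasible. Hence $d\ge h$. For a birthday configuration, all transversals of the infeasible sets $B\cup\{u_i,v_i\}$ are feasible. Hence $d\ge b+1$.

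For the upper bound we need the density lemma of Haussler, Littlestone and Warmuth. A set $V\subset\{0,1\}^W$ *shatters* $Y\subset W$ if its projection onto $\{0,1\}^Y$ is surjective.

**Lemma 9** ([13]). *Let $W$ be finite, and suppose that a nonempty $V\subset\{0,1\}^W$ shatters no set of more than $v$ coordinates. Then the subgraph of the cube induced by $V$ has average degree at most $2v$.*

Let $k\ge1$, and let $F_1,\dots,F_k$ be infeasible sets all of whose transversals are feasible. We must show that $k\le49h^4b$. We may assume that each $F_i$ is minimal, so that $2\le|F_i|\le h$.

We shall construct a random feasible set that admits many exchanges of one point for another, where keeping both points would be infeasible. Lemma 9 will then extract exchanges that can be made simultaneously.

**Step 1: a random feasible set.** Order each $F_i$ linearly. A *state* of the index $i$ is a nonempty interval of $F_i$. Give each singleton the weight $1/|F_i|$, and each longer interval the weight $\omega=1/(2h^3)$. Every state has weight at least $\omega$. There are at most $h^2/2$ longer intervals, so the states of one index have total weight at most $1+\rho$, where $\rho=1/(4h)\le1/8$.

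For $I\subset\{1,\dots,k\}$, a *selection* $\sigma=(\sigma_i)_{i\in I}$ assigns a state to each index in $I$. Its weight is the product of the weights of its states. It is *feasible* if $\bigcup_i\sigma_i$ is feasible. Let $Z_I$ be the total weight of the feasible selections, and let $\mu_I$ be the probability measure on them that is proportional to weight. All selections of singletons are feasible, so
$$1\le Z_I\le(1+\rho)^{|I|}.$$

Choose $I$ to maximize $Z_I(1+\rho)^{|I|}$. Comparison with $\{1,\dots,k\}$ gives $(1+\rho)^{2|I|}\ge(1+\rho)^k$, so $|I|\ge k/2$. For $i\in I$ we have
$$1-\rho\le\frac{Z_I}{Z_{I\setminus\{i\}}}\le1+\rho . \tag{4}$$
The left inequality follows by comparison with $I\setminus\{i\}$, and the right one from the bound on the total weight of the states of $i$.

**Step 2: many exchanges.** Fix $i\in I$, and draw $\sigma'$ from $\mu_{I\setminus\{i\}}$. Call a state of $i$ *blocked* if its union with the states of $\sigma'$ is infeasible. The ratio in (4) is the expected total weight of the unblocked states. If $\pi$ is the probability that some singleton is blocked, this gives $1-\rho\le1+\rho-\pi/h$. Hence $\pi\le1/2$.

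The interval $F_i$ is always blocked. If no singleton is blocked, then a shortest blocked interval occupies positions $[a,c]$ with $a<c$. The intervals $[a,c-1]$ and $[a+1,c]$ are then both unblocked.

Consider all pairs $\{[a,c-1],[a+1,c]\}$ with $a<c$. Those with $a$ even form a matching on the states of $i$, and so do those with $a$ odd. Matched states have equal weights. Given one of these two matchings, write $J^*$ for the partner of the state $J$, with $J^*=J$ if $J$ is unmatched. Say that $i$ is *sensitive* at a feasible selection $\sigma$ on $I$ if

- replacing $\sigma_i$ by $\sigma_i^*$ gives a feasible selection, and
- $\sigma_i^*\cup\bigcup_{j\in I}\sigma_j$ is infeasible.

Whenever $\sigma'$ blocks no singleton, we have found two states that extend $\sigma'$ to a selection at which $i$ is sensitive, for one of the matchings. The probabilities under $\mu_I$ that $i$ is sensitive, summed over the two matchings, are therefore at least
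$$\frac{Z_{I\setminus\{i\}}}{Z_I}\cdot\frac12\cdot2\omega\ge\frac\omega{1+\rho}\ge\frac4{9h^3}.$$
For each $i$, fix the better of its two matchings. Since $|I|\ge k/2$,
$$\mathbb E_{\mu_I}\,\#\{i\in I:i\text{ is sensitive}\}\ge\frac k{9h^3}. \tag{5}$$

**Step 3: a common base.** For $U\subset I$, put $B_U(\sigma)=\bigcup_{j\in I\setminus U}\sigma_j$. Let $D_U(\sigma)$ be the number of sensitive $i\in U$ for which $B_U(\sigma)\cup\sigma_i\cup\sigma_i^*$ is already infeasible.

Suppose that $i$ is sensitive at $\sigma$. A minimal infeasible subset of $\sigma_i^*\cup\bigcup_j\sigma_j$ has at most $h$ points, and at least one of them lies in $\sigma_i^*$. So it is covered by $\sigma_i\cup\sigma_i^*$ and the states of at most $h-1$ other indices.

Put each index in $U$ independently with probability $1/h$. Then $U$ contains $i$ and none of these other indices with probability at least $h^{-1}(1-1/h)^{h-1}\ge1/(eh)$. By (5), some fixed $U$ satisfies
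$$\mathbb E_{\mu_I}D_U\ge\frac k{9eh^4}. \tag{6}$$

**Step 4: a birthday configuration.** Partition the feasible selections on $I$ into cells, as follows. First fix $\sigma_j$ for $j\notin U$, and fix the unordered sets $\{\sigma_i,\sigma_i^*\}$ for $i\in U$. This determines $B_U$ and
$$W=\{i\in U:B_U\cup\sigma_i\cup\sigma_i^*\text{ is infeasible}\}.$$
Then fix also $\sigma_i$ for $i\in U\setminus W$.

For $i\in W$ we have $\sigma_i\ne\sigma_i^*$, because $B_U\cup\sigma_i$ is feasible. So a cell is naturally a subset $V$ of $\{0,1\}^W$. The measure $\mu_I$ is uniform on it, because matched states have equal weights. Moreover, $D_U(\sigma)$ is exactly the degree of $\sigma$ in the subgraph of the cube induced by $V$.

Suppose that $V$ shatters a nonempty $Y\subset W$. Put
$$B=B_U\cup\bigcup_{i\in Y}(\sigma_i\cap\sigma_i^*),\qquad\{u_i,v_i\}=\sigma_i\,\triangle\,\sigma_i^*\quad(i\in Y).$$
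These sets depend only on the cell and on $Y$. Each $B\cup\{u_i,v_i\}$ is infeasible, since $i\in W$. By shattering, the union of $B$ with any transversal of the pairs is contained in the union of a feasible selection. This is a birthday configuration, so $|Y|\le b$.

By Lemma 9, the mean of $D_U$ on each cell is at most $2b$. Together with (6), this gives $k\le18e\,h^4b\le49h^4b$. ∎
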